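# A shattering criterion for efficient estimation of causal mediation effects, with generic path coefficients in place of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation analysis asks how much of a treatment effect passes through intermediate variables. Efficiency results for this problem usually require the unknown weights to be estimable at some rate. We study what is possible when only an overlap bound is known about them. Covariates and mediators are bounded, and the outcome has bounded conditional second moments.

Suppose that each nested regression lies in a known, bounded, symmetric convex class whose span contains the polynomials. If the fat-shattering dimensions at scale $\gamma$ are $O(\gamma^{-2})$, then nonnegative weights, computed without the outcome, are uniformly $\sqrt N$-consistent for any fixed number of mediators. If the dimensions are $o(\gamma^{-2})$, the weights are semiparametrically efficient. For one mediator and a localizable outcome class, the first condition is necessary for any estimator to be uniformly $\sqrt N$-consistent.

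The boundary case allows smoothness to be removed. Suppose that every arrow of a structural model has its own free coefficient and every equation has a generic intercept. Then one estimator is efficient, in probability over these parameters, for all measurable mechanisms satisfying the bounds above. For one mediator, we determine the connected matrix groups over which the mediator–outcome coefficient may range. For fixed coefficients, we find a sharp logarithmic smoothness requirement.

## 1. Introduction

Evaluations of a treatment often seek the pathways through which it acts. Natural direct and indirect effects formalize this goal (Robins and Greenland, 1992; Pearl, 2001), and Tchetgen Tchetgen and Shpitser (2012) derived their efficiency bounds.

Chan, Imai, Yam and Zhang (2016) attained these bounds without fitting a conditional distribution. They weight the controls to resemble the whole sample, and then weight the treated to resemble the weighted controls. Their theorem, however, assumes that the true weights have more than $19d$ derivatives, where $d$ is the joint dimension of the covariates and the mediator. Later work gives kernel, sieve and energy versions of nested balancing (Liu and Ghassami, 2024; Kawato, 2025; Odaka and Sakamaki, 2026). The general debiasing theory of Chernozhukov et al. (2022) requires products of the errors in weights and regressions to be $o(N^{-1/2})$, both within and across stages.

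In this article we assume nothing about the weights except a known overlap bound. For bounded covariates and mediators, and outcomes with bounded conditional second moments, we obtain three results.

1. **A criterion.** For symmetric convex regression classes, fat-shattering dimensions of order $O(\gamma^{-2})$ give uniform $\sqrt N$-consistency, and $o(\gamma^{-2})$ gives efficiency (Theorem 1). For one mediator, and under a localization property that Hölder balls have, the first condition is necessary for every estimator (Theorem 2).
2. **Efficiency without smoothness.** Let the structural equations be arbitrary measurable functions of linear indices with generic coefficients and intercepts. Averaging over these finitely many parameters produces a class of the critical order $\gamma^{-2}$. A single estimator is then efficient in probability over the parameters, in every dimension and without densities (Theorem 4).
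3. **How much genericity is needed.** If the coefficients are fixed and only the intercepts are generic, logarithmic smoothness suffices and cannot be weakened. Without smoothness no rate is attainable (Theorem 5). Corollary 2 gives an exact algebraic dichotomy for matrix groups.

For a single weighting stage, Hirshberg and Wager (2021) proved efficiency over Donsker regression classes with no rate for the weights. We borrow their argument that balancing weights of minimal norm converge to the true weights. Gu et al. (2026) extend balancing to black-box learners. Sharp Hölder thresholds for one stage are due to Robins et al. (2009) and Liu et al. (2017), and Mou, Wainwright and Bartlett (2022) use shattering in lower bounds for off-policy estimation. Our lower bounds adapt the mixtures of Robins et al. (2009) and the infinite construction of Ritov and Bickel (1990).

Independent priors on nuisance functions are discussed by Robins and Ritov (1997) and Ritov et al. (2014). Kallus (2020) interprets balance as an average over outcome functions. Expressing the independence of mechanisms by random transformations is the idea of Besserve et al. (2018).

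Nesting creates a difficulty that one stage does not have. The second target carries estimated weights, which converge at no known rate, so the true second-stage weights need not match it to order $N^{-1/2}$. Our main tool is a transfer lemma. It shows that one treatment arm can reproduce every bounded weighting of the sample, however that weighting depends on the data. Its combinatorial step comes from Alon et al. (1997, 2021).

Section 2 presents the estimator, the criterion and a variance estimator. Section 3 treats multiple mediators and generic coefficients. Section 4 concludes, and the Appendix contains the longer proofs.

## 2. The Proposed Methodology

### 2.1. The framework

We observe $N$ independent copies of $(T,X,M,Y)$, with $T\in\{0,1\}$. Put $Z_0=X\in[0,1]^{d_0}$ and $Z_1=(X,M)\in[0,1]^{d_1}$. Their distributions may be discrete, continuous or singular.

For treatment levels $(t_0,t_1)$, the target is $\theta=\mathbb E\,Y(t_1,M(t_0))$. The choices $(1,1)$, $(0,0)$ and $(0,1)$ give $\delta_1$, $\delta_0$ and $\theta_0$. The natural effects are $\mathsf{NIE}=\delta_1-\theta_0$ and $\mathsf{NDE}=\theta_0-\delta_0$.

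**Assumption 1.** Consistency and sequential ignorability hold as in Imai, Keele and Yamamoto (2010).

This assumption only supplies the causal interpretation. Let $J$ denote the number of mediators, so that $J=1$ for now. Set $\mu_{J+1}=Y$ and $R_{-1}=1$. For $0\le j\le J$, define
$$
\mu_j(Z_j)=\mathbb E(\mu_{j+1}\mid T=t_j,Z_j),\qquad
R_j=\mathbf 1\{T=t_j\}\frac{\mathbb E(R_{j-1}\mid Z_j)}{p_j(Z_j)},
$$
where $p_j(z)=P(T=t_j\mid Z_j=z)$. Then $\theta=\mathbb E\mu_0(X)$ and $\mathbb E(R_j-R_{j-1}\mid Z_j)=0$. The efficient influence function in the nonparametric model is
$$
S=\mu_0-\theta+\sum_{j=0}^J R_j(\mu_{j+1}-\mu_j).
$$
Write $\mathbb P_N$ for the sample mean. We call $\hat\theta$ *efficient* at a law if $\hat\theta-\theta=\mathbb P_NS+o_p(N^{-1/2})$.

### 2.2. Estimation by nested weighting

Call stage $j$ *active* if $j=0$ or $t_j\ne t_{j-1}$. Choose a function class $\mathcal F_j$ on $[0,1]^{d_j}$ for each active stage. With $B$ the overlap constant of Assumption 2 below, let
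$$
b_j=(5B)^{j+1},\qquad W_j=\{w\in\mathbb R^N:0\le w_i\le b_j\mathbf 1\{T_i=t_j\}\}.
$$
Start from $\hat w_{-1}=1$. The imbalance of $w\in W_j$ is the signed measure
$$
\nu_{j,w}(f)=\mathbb P_N\{(w-\hat w_{j-1})f(Z_j)\},
\qquad\text{with}\quad \|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu(f)|.
$$
At an active stage, solve the strictly convex problem
$$
\hat w_j=\arg\min_{w\in W_j}\Big\{\mathbb P_Nw^2+\sqrt N\,\|\nu_{j,w}\|_{\mathcal F_j}\Big\}.\tag{2.1}
$$
At an inactive stage, put $\hat w_j=\hat w_{j-1}$. Write $\nu_j=\nu_{j,\hat w_j}$. The estimator is $\hat\theta=\mathbb P_N(\hat w_JY)$.

**Lemma 1.** We have
$$
\hat\theta-\theta-\mathbb P_NS=\sum_{j=0}^J\mathbb P_N\{(\hat w_j-R_j)(\mu_{j+1}-\mu_j)\}+\sum_{j=0}^J\nu_j(\mu_j).
$$
If $\mathbb E(Y^2\mid T,Z_J)\le1$, then given $(T_i,Z_{j,i})_{i\le N}$, the $j$th term of the first sum has mean zero and variance at most $N^{-1}\mathbb P_N(\hat w_j-R_j)^2$.

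*Proof.* The identity follows by telescoping. The conditioning variables determine $\hat w_j-R_j$, which vanishes unless $T=t_j$. On that arm the residuals are conditionally independent and centered, with variance at most one. ∎

### 2.3. Asymptotic properties

**Assumption 2.** For a known $B\ge5$, we have $P(T=t\mid Z_J)\ge1/B$ for $t=0,1$. Also $\mathbb E(Y^2\mid T,Z_J)\le1$.

**Assumption 3.** Each $\mathcal F_j$ is convex, symmetric and bounded by one, and its linear span contains the polynomials.

All classes are taken to be pointwise separable, and we suppress routine questions of measurability. Let $\mathcal P$ consist of the laws that satisfy Assumption 2 and have $\mu_j\in\mathcal F_j$ at every active stage.

A class $\mathcal F$ *$\gamma$-shatters* $z_1,\dots,z_k$ if there are levels $u_i$ such that, for each $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ has $\sigma_i\{f(z_i)-u_i\}\ge\gamma$ for all $i$. The supremum of such $k$ is $\operatorname{fat}(\gamma,\mathcal F)$. Put
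$$
\phi_N(\gamma,\mathcal F)=\min\{1,\operatorname{fat}(\gamma,\mathcal F)/N\}^{3/4}.
$$

The main theorem rests on two lemmas about a single active stage. In them we write
$$
Z=Z_j,\quad p=p_j(Z),\quad I=\mathbf 1\{T=t_j\},\quad V=R_{j-1},\quad R=R_j,\quad b=b_{j-1}.
$$
Thus $0\le V\le b$ and $0\le R\le Bb\,I$. We write $\{f>u\}$ for $\{i:f(Z_i)>u\}$.

**Lemma 2.** Let $\mathcal H$ be a function class, $u<u'$ and $\delta>0$. Let $\zeta=\zeta(T,Z)$ satisfy $|\zeta|\le1$ and $\mathbb E(\zeta\mid Z)=0$. There is a random variable $\Delta\ge0$ with
$$
(\mathbb E\Delta^2)^{1/2}\le C\delta^{-1}\{\phi_N((u'-u)/2,\mathcal H)+N^{-1}\}
$$
such that every $f\in\mathcal H$ admits a set $A$ satisfying
$$
\{f>u'\}\subset A\subset\{f>u\},\qquad \mathbb P_N\zeta\mathbf 1_A\le\delta\,\mathbb P_N\mathbf 1_A+\Delta.
$$

For $s\ge0$, let $c_s(y)=\max\{-s,\min(y,s)\}$ and $\psi_s(y)=\min\{(y-s)_+,s\}$. Define
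$$
\Omega_N(s)=\sup_{f\in\mathcal H}\mathbb P_N(V-R)c_s(f)+Bb\sup_{f\in\mathcal H}\mathbb P_N(p-I)\psi_s(f).
$$

**Lemma 3 (transfer).** Let $\mathcal H$ be convex, symmetric and bounded by $F$, and let $0\le s\le F$. Under Assumption 2, there is $\Gamma_N(s)\ge0$ with
$$
\{\mathbb E\Gamma_N(s)^2\}^{1/2}\le CB^2\int_s^F\{\phi_N(u/2,\mathcal H)+N^{-1}\}\,du\tag{2.2}
$$
such that, simultaneously for all $v\in[0,b]^N$,
$$
\min_{w\in W_j}\Big[\sup_{f\in\mathcal H}|\mathbb P_N(w-v)f|+s\,\mathbb P_N|w-R|\Big]
\le s\,\mathbb P_N|v-V|+\Omega_N(s)+b\,\Gamma_N(s).
$$

We use $s$ of order $N^{-1/2}$. The error in the preceding weights is multiplied by $s$, so their consistency is enough.

**Theorem 1.** Let Assumption 3 hold, and let $j$ range over the active stages.

1. For a constant $C$ depending only on $B$ and $J$,
$$
\sup_{P\in\mathcal P}\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le C\Big\{N^{-1/2}+\sum_j\int_0^1\phi_N(\gamma,\mathcal F_j)\,d\gamma\Big\}.
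$$
This is $O(N^{-1/2})$ if $\operatorname{fat}(\gamma,\mathcal F_j)=O(\gamma^{-2})$ as $\gamma\to0$ for each $j$.
2. If $\operatorname{fat}(\gamma,\mathcal F_j)=o(\gamma^{-2})$ for each $j$, then $\hat\theta$ is efficient at every law that satisfies Assumption 2 and has $\mu_j\in\operatorname{span}\mathcal F_j$.

**Corollary 1.** If the conditions of part 2 hold for $\delta_1$, $\delta_0$ and $\theta_0$, then $\hat\delta_1-\hat\theta_0$ and $\hat\theta_0-\hat\delta_0$ are asymptotically normal and efficient for $\mathsf{NIE}$ and $\mathsf{NDE}$.

The condition $o(\gamma^{-2})$ does not imply the Donsker property. Consider the functions supported on distinct points $z_k$ with $|f(z_k)|\le\gamma_k=\{k\log(k+2)\}^{-1/2}$. This class satisfies the condition. Since $\sum\gamma_k^2=\infty$, some law has $\sum\gamma_kP(z_k)^{1/2}=\infty$, and the class is not Donsker for that law.

For the converse, fix distinct mediator values $m^+$ and $m^-$. Let $\mathcal F_1^\circ$ consist of the $f\in\mathcal F_1$ with $f(\cdot,m^\pm)=0$. Call $\mathcal F_1$ *localizable* if, for some $m^\pm$ and $C$,
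$$
\operatorname{fat}(\gamma,\mathcal F_1)\le C\{\operatorname{fat}(\gamma/C,\mathcal F_1^\circ)+\gamma^{-2}\}\qquad\text{for all }\gamma>0.
$$

**Theorem 2.** Let $J=1$ and let Assumption 3 hold. If either $\operatorname{fat}(\gamma,\mathcal F_0)$ or $\operatorname{fat}(\gamma,\mathcal F_1^\circ)$ is not $O(\gamma^{-2})$, then
$$
\limsup_{N\to\infty}\ N\inf_{\tilde\theta}\sup_{P\in\mathcal P}\mathbb E(\tilde\theta-\theta_0)^2=\infty,
$$
where the infimum is over all estimators. Hence, for localizable $\mathcal F_1$, the minimax mean squared error is $O(N^{-1})$ if and only if $\operatorname{fat}(\gamma,\mathcal F_j)=O(\gamma^{-2})$ for $j=0,1$.

For example, a Hölder ball of order $s_j$ has $\operatorname{fat}(\gamma)\asymp\gamma^{-d_j/s_j}$. It is localizable, because the shattering bumps can be placed away from $m^\pm$. The criterion becomes $s_j\ge d_j/2$ for both $j$, and strict inequalities give efficiency.

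### 2.4. Estimation of the asymptotic variance

The variance can be estimated without fitting any function. Take $k=\lfloor\sqrt N\rfloor$ disjoint batches of $k$ observations, and compute the estimator on each. Let $\mathrm{IQR}$ be the interquartile range of these estimates, and let $z_{3/4}$ be the upper standard normal quartile. Put $\hat V=k\{\mathrm{IQR}/(2z_{3/4})\}^2$.

**Theorem 3.** If $\hat\theta$ is efficient at a law with $\mathbb ES^2>0$, then $\hat V\to\mathbb ES^2$ in probability. The same holds for contrasts.

*Proof.* The batch estimates are independent and identically distributed. After centering at $\theta$ and scaling by $\sqrt k$, their distribution function converges uniformly to that of $\mathcal N(0,\mathbb ES^2)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, so does their empirical distribution function, in probability. Hence the quartiles converge. ∎

## 3. Extensions

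### 3.1. Multiple mediators

For ordered mediators $M_1,\dots,M_J$, put $Z_j=(X,M_1,\dots,M_j)\in[0,1]^{d_j}$. The level $t_j$ now governs the variable that follows $Z_j$. Contrasts of $\theta=\mathbb E\mu_0(X)$ give path-specific effects under the assumptions of Zhou (2022), and $S$ remains the efficient influence function. The two cross-world means in the two-mediator decomposition of Chan et al. (2016) correspond to $(0,1,1)$ and $(0,0,1)$.

Lemmas 1–3 and Theorems 1 and 3 hold as stated for every fixed $J$, and their proofs are written in that generality.

### 3.2. Generic path coefficients

We now drop the restriction on the regressions. Write $M_0=X$ and $M_{J+1}=Y$, and suppose that
$$
M_k\mid T,Z_{k-1}\ \sim\ Q_k\Big(\,\cdot\;\Big|\;T,\ \beta_k+\sum_{l<k}A_{kl}M_l\Big),\qquad k=1,\dots,J+1.\tag{3.1}
$$
The *mechanisms* $Q_k$ are unknown Markov kernels, and their vector arguments may have any fixed dimension. The matrix $A_{kl}$ is the coefficient of the arrow $M_l\to M_k$.

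**Assumption 4.**

1. Each $A_{kl}=A_{kl}(\alpha_{kl})$ is a known real-analytic function on a connected open subset of a Euclidean space.
2. The unknown parameter $a=((\alpha_{kl}),(\beta_k))$ has a law $\Pi$ under which these components are independent. Each $\alpha_{kl}$ has a known smooth density of compact support. Each $\beta_k$ has a bounded density of compact support.
3. The mechanisms and the law of $(T,X)$ do not depend on $a$. Assumption 2 holds for every $a$, and $Q_{J+1}$ has second moment at most one at every argument.

Call an arrow *free* if no linear combination of the entries of $A_{kl}(\cdot)$ is a nonzero constant. The basic example has one scalar for each arrow:
$$
M\sim Q_1(\cdot\mid T,\lambda X+\beta_1),\qquad
Y\sim Q_2\big(\cdot\mid T,(\lambda'X,\lambda''M)+\beta_2\big).
$$
Every law satisfying Assumption 2 belongs to such a family, with a larger $B$.

Let $\bar P$ be the law obtained by drawing $a$ once from $\Pi$ and then drawing the sample. We call $\hat\theta$ *generically efficient* if
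$$
\sqrt N(\hat\theta-\theta_a-\mathbb P_NS_a)\to0\quad\text{in }\bar P\text{-probability}.
$$
Equivalently, for each $\varepsilon>0$, the set of $a$ at which this remainder exceeds $\varepsilon$ in absolute value with probability above $\varepsilon$ has vanishing $\Pi$-measure.

At stage $j$, stack the blocks $A_{kl}$ with $l\le j<k$ into one matrix $A(\alpha)$, and let $q$ be the density of its parameter $\alpha$. With $\tilde\nu(\omega)=\int e^{i\omega\cdot z}\nu(dz)$, define
$$
\|\nu\|_{\mathcal S_j}^2=\sup_\xi\int|\tilde\nu(A(\alpha)^\top\xi)|^2q(\alpha)\,d\alpha.\tag{3.2}
$$
This is the seminorm of the convex hull $\mathcal S_j$ of the functions
$$
z\mapsto\operatorname{Re}\int h(\alpha)e^{i\xi\cdot A(\alpha)z}q(\alpha)\,d\alpha,\qquad\int|h|^2q\le1.
$$
For Section 3.3 we also need
$$
\|\nu\|_{\mathcal S_j}=\sup_\omega|\tilde\nu(\omega)|\big/\sqrt{\log(e+|\omega|)}.\tag{3.3}
$$
Both seminorms come from symmetric convex classes bounded by one.

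**Lemma 4.** Let $\mathcal S_j$ be given by (3.3), or by (3.2) under Assumption 4 with all arrows free. There is $\tau>0$ such that, for all $k$, all $z_1,\dots,z_k\in[0,1]^{d_j}$ and independent fair signs $\epsilon_i$,
$$
\mathbb E\sup_{f\in\mathcal S_j}\sum_{i\le k}\epsilon_if(z_i)\le\tau\sqrt k.\tag{3.4}
$$

On a $\gamma$-shattered set the left side is at least $k\gamma$. Therefore $\operatorname{fat}(\gamma,\mathcal S_j)\le\tau^2\gamma^{-2}$, which is the boundary case of Theorem 1.

To obtain efficiency at this boundary, we penalize imbalance over $\mathcal S_j$ only above a threshold. Let $\mathcal F_j$ be the unit ball of $C^{d_j}([0,1]^{d_j})$, and replace the objective in (2.1) by
$$
\mathbb P_Nw^2+\sqrt N\|\nu_{j,w}\|_{\mathcal F_j}+\big(\sqrt N\|\nu_{j,w}\|_{\mathcal S_j}-b_j\tau\big)_+.\tag{3.5}
$$
The regressions are not assumed to lie in either class. The weights use neither $a$ nor the outcomes.

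**Theorem 4.** Let Assumption 4 hold with all arrows free, and construct $\hat\theta$ from (3.2) and (3.5).

1. We have $\mathbb E_{\bar P}(\hat\theta-\theta_a)^2\le C/N$, where $C$ does not depend on the mechanisms or on the law of $(T,X)$.
2. For every choice of the mechanisms and of that law, $\hat\theta$ is generically efficient.

Every subsequence has a further subsequence along which efficiency holds for $\Pi$-almost every $a$. Hence the conclusions of Corollary 1 and Theorem 3 also hold here, in probability over $a$.

### 3.3. Coefficients that are not free

Let $\ell\ge1$ be nondecreasing. Call $H$ *$\ell$-smooth* if, for every smooth compactly supported $\chi$,
$$
\|\chi H\|_\ell^2:=\int|\widetilde{\chi H}(\xi)|^2\,\ell(|\xi|)\,d\xi<\infty,
$$
where the tilde on a function denotes its unitary Fourier transform.

Let $H_j$ be $\mu_j(0)$, computed from the kernels in (3.1) and regarded as a function of $\beta=(\beta_k)_{k>j}$. Then
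$$
\mu_j(z)=H_j(A(\alpha)z+\beta),\qquad|H_j|\le1.\tag{3.6}
$$
The function $H_j$ depends on $a$ only through the $\alpha_{kl}$ with $l>j$.

**Theorem 5.** Let Assumption 4 hold. The arrows need not be free, so the coefficients may be fixed.

1. Let $\ell(x)=\log(e+x)$. If each $H_j$ is $\ell$-smooth for $\Pi$-almost every $a$, the estimator constructed from (3.3) and (3.5) is generically efficient.
2. Let $J=1$ and $\theta=\theta_0$, and suppose that $\xi\cdot A_{21}(\alpha)u\equiv1$ for some vectors $\xi,u$. Let $\ell(x)=O(\log x)$, and let $\rho_N>0$ satisfy $\rho_N^2\ell(e^N)\to0$. For every estimator sequence $\tilde\theta$, even one that knows $a$, there are mechanisms with $\ell$-smooth $H_0,H_1$ for which $(\tilde\theta-\theta_a)/\rho_N$ is not bounded in $\bar P$-probability. This occurs with a randomized treatment and constant $X$.

Taking $\rho_N=N^{-1/2}$ shows that no $\ell=o(\log)$ can replace the logarithm in part 1. Taking $\ell=1$ shows that no rate is attainable without smoothness. In particular, the exceptional parameters in Theorem 4 cannot be removed.

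**Corollary 2.** Let $J=1$ and let Assumption 4 hold, with the arrows out of $X$ free. Let $A_{21}$ be an analytic chart of a connected Lie group $G\subset GL_r(\mathbb R)$, where $r=\dim M$. An estimator of $\theta_0$ that is generically efficient for all mechanisms and all laws of $(T,X)$ exists if and only if the representation of $G$ on $\mathbb R^r$ has no trivial composition factor. Otherwise no rate is attainable.

*Proof.* Suppose that $U/U'$ is a trivial factor. Choose $u\in U\setminus U'$ and $\xi\perp U'$ with $\xi\cdot u=1$. Then $\xi\cdot Au=1$ on $G$, and Theorem 5(2) applies.

Conversely, suppose that the arrow is not free. By analyticity, the span of the matrix entries on $G$ contains the constants. Under right translation this span is a quotient of $r$ copies of $\mathbb R^r$, so the Jordan–Hölder theorem gives a trivial factor of $\mathbb R^r$. Thus, if there is no trivial factor, Theorem 4 applies. ∎

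A generic scalar therefore suffices, and so does a generic rotation when $r\ge2$. Rotations about a fixed axis and triangular matrices with unit diagonal do not.

## 4. Concluding remarks

Under strict overlap, nested weighting needs no rate for the weights and no condition linking different stages. The order $\gamma^{-2}$ of the shattering dimension governs $\sqrt N$-consistency. Free path coefficients and generic intercepts bring arbitrary measurable mechanisms within this order.

The results have limits. The converse is proved for one mediator, and its "if and only if" form needs localizability. Efficiency is not settled for general classes of exact order $\gamma^{-2}$. Generic efficiency is convergence in measure over the parameters, and gives no guarantee at a specified value. Finally, the convex programs involve suprema over infinite classes, and we have not studied their computation or their finite-sample performance.

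## Appendix: Proofs

### A.1. Proof of Lemma 2

Condition on the $Z_i$. Associate with $f$ the word whose $i$th letter is $1$ if $f(Z_i)>u'$, is $0$ if $f(Z_i)\le u$, and is blank otherwise.

For a set $E$ of such words, let $n(E)$ count the index sets on which $E$ realizes every binary pattern. The empty index set counts when $E$ is nonempty. Let $E_{i,y}$ be the words in $E$ with letter $y$ at $i$. Then
$$
n(E)\ge n(E_{i,0})+n(E_{i,1}).
$$
Indeed, a set counted on the right omits $i$ and is counted on the left. If it is counted twice on the right, its union with $\{i\}$ is also counted on the left.

Given $f$, scan $i=1,\dots,N$, starting with $E$ equal to the set of all words arising from $\mathcal H$. At index $i$, guess the $y$ that maximizes $n(E_{i,y})$, with a fixed rule for ties. If the letter of $f$ is $1-y$, record $i$, output $1-y$ and replace $E$ by $E_{i,1-y}$. Otherwise output $y$ and leave $E$ unchanged.

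Let $A$ be the set of indices with output $1$. It lies between the two level sets, and it is determined by the recorded indices. Each record at least halves $n(E)$, which remains positive.

Initially $n(E)\le\sum_{i\le k}\binom Ni$, where $k=\operatorname{fat}((u'-u)/2,\mathcal H)$. For $x\ge0$,
$$
\log\sum_{i\le xN}\binom Ni\le8Nx^{7/8}.
$$
Apply this once to bound the number of records, and once to count the possible sets of records. Since $(7/8)^2>3/4$, the family $\mathcal A$ of outputs satisfies $\log|\mathcal A|\le CN\phi_N((u'-u)/2,\mathcal H)$.

Hoeffding's lemma gives $\mathbb E\exp\{2\delta\sum_{i\in A}(\zeta_i-\delta)\}\le1$ for each $A$. Put $\Delta=\max_{A\in\mathcal A}\{\mathbb P_N(\zeta-\delta)\mathbf 1_A\}_+$. A union bound gives $P(2\delta N\Delta>\log|\mathcal A|+x)\le e^{-x}$, which proves the lemma. ∎

### A.2. Proof of Lemma 3

Apply Lemma 2 with $\zeta=p-I$, $\delta=1/(2B)$ and $u'=2u$. Because $p\ge1/B$, the resulting set satisfies $\mathbb P_N\mathbf 1_A\le2B\,\mathbb P_NI\mathbf 1_A+2B\Delta(u)$. Hence
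$$
\mathbb P_N\mathbf 1\{f>2u\}\le2B\,\mathbb P_NI\mathbf 1\{f>u\}+2B\Delta(u).
$$
Put $\Gamma_N(s)=4B\int_s^F\Delta(u)\,du$. Minkowski's inequality gives (2.2), and integration over $u$ gives
$$
\mathbb P_N(f-2s)_+\le4B\,\mathbb P_NI(f-s)_++\Gamma_N(s).
$$
Now $(f-s)_+=\psi_s(f)+(f-2s)_+$ and $\psi_s(f)\le Bp\,\psi_s(f)$. Therefore
$$
\mathbb P_N(f-s)_+\le5B\,\mathbb P_NI(f-s)_++B\,\mathbb P_N(p-I)\psi_s(f)+\Gamma_N(s).\tag{A.1}
$$

Fix $f$. Define $w\in W_j$ to be $5BbI$ where $f>s$, zero where $f<-s$, and $R$ elsewhere. At every observation,
$$
\begin{aligned}
vf&\le Vc_s(f)+s|v-V|+b(f-s)_+,\\
wf&=Rc_s(f)+s|w-R|+5BbI(f-s)_+.
\end{aligned}
$$
Subtracting and using (A.1) gives
$$
\mathbb P_N(v-w)f+s\,\mathbb P_N|w-R|\le s\,\mathbb P_N|v-V|+\Omega_N(s)+b\,\Gamma_N(s).
$$
The left side is affine in $f$, and it is continuous and convex in $w$ on the compact convex set $W_j$. The minimax theorem yields one $w$ that satisfies the inequality for all $f$. The symmetry of $\mathcal H$ supplies the absolute value. ∎

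### A.3. Proof of Theorem 1

*Part 1.* Apply Lemma 3 with $s=0$, $v=\hat w_{j-1}$ and $\mathcal H=\mathcal F_j$. Since $\Omega_N(0)=0$, comparing objectives in (2.1) gives
$$
\|\nu_j\|_{\mathcal F_j}\le b_j^2N^{-1/2}+b_{j-1}\Gamma_N(0).
$$
Lemma 1 and (2.2) give the risk bound. If $\operatorname{fat}(\gamma)=O(\gamma^{-2})$, then
$$
\phi_N(x/\sqrt N)\le C\min(1,x^{-3/2}),\tag{A.2}
$$
and the right side is integrable in $x$.

*Part 2.* We prove by induction on $j$ that
$$
\mathbb P_N(\hat w_j-R_j)^2+\sqrt N\|\nu_j\|_{\mathcal F_j}=o_p(1).\tag{A.3}
$$
Lemma 1 then gives efficiency, because $\mu_j$ lies in a multiple of $\mathcal F_j$. Inactive stages are immediate. At an active stage take $s=N^{-1/2}$. By (A.2) and dominated convergence, $\Gamma_N(s)=o_p(s)$.

To bound $\Omega_N(s)$, let $\zeta$ be $(V-R)/(Bb)$ or $p-I$. Lemma 2 with $u'=u+\delta s$ gives
$$
\mathbb P_N\zeta\mathbf 1\{f>u\}\le\delta+\Delta(u)+\mathbb P_N\mathbf 1\{u<f\le u+\delta s\}.
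$$
Here $\mathbb E\Delta(u)\to0$ uniformly in $u$, because $\operatorname{fat}(\delta s/2)=o(N)$. Integrate over $u$, using
$$
c_s(y)=-s+\int_{-s}^s\mathbf 1\{y>u\}\,du,\qquad\psi_s(y)=\int_s^{2s}\mathbf 1\{y>u\}\,du.
$$
Both $\sup_f\mathbb P_N\zeta c_s(f)$ and $\sup_f\mathbb P_N\zeta\psi_s(f)$ are then at most $3\delta s+o_p(s)$. As $\delta$ is arbitrary, $\Omega_N(s)=o_p(s)$.

Lemma 3 and the induction hypothesis now give $w\in W_j$ with $\sqrt N\|\nu_{j,w}\|_{\mathcal F_j}+\mathbb P_N|w-R|=o_p(1)$. The minimum $\mathcal Q$ of the objective therefore satisfies
$$
\mathcal Q\le\mathbb ER^2+o_p(1).\tag{A.4}
$$
In particular $\|\nu_j\|_{\mathcal F_j}=o_p(1)$. For every polynomial $f$, it follows that
$$
\mathbb P_N\hat w_jf=\mathbb P_N\hat w_{j-1}f+o_p(1)=\mathbb EVf+o_p(1)=\mathbb ERf+o_p(1).
$$
The weights are bounded, and polynomials are dense in $L^1$ of any law on the cube. So this convergence extends to every bounded measurable $f$.

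Write $R=I\,r(Z)$ and take $f=r$ to obtain $\mathbb P_N\hat w_jR=\mathbb ER^2+o_p(1)$. The left side of (A.3) equals $\mathcal Q-2\mathbb P_N\hat w_jR+\mathbb P_NR^2$, which is $o_p(1)$ by (A.4). ∎

### A.4. Proof of Theorem 2

For the class that violates the condition, choose $\gamma\to0$ and $\gamma$-shattered sets $z_1,\dots,z_K$ with $K\gamma^2\to\infty$.

Let $f_\sigma$ be the shattering functions. The function $(f_\sigma-f_{-\sigma})/2$ has sign $\sigma_k$ and magnitude at least $\gamma$ at $z_k$. The convex hull of these vectors of values has support function at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^K$.

For a hypothesis $\varsigma\in\{\pm1\}$, draw independent fair signs $\sigma_k$ and put
$$
v_k=\frac{\varsigma\gamma\sigma_k}{2+\sigma_k}.
$$
Then
$$
\mathbb E\{(2+\sigma_k)v_k\}=0,\qquad\mathbb Ev_k=-\varsigma\gamma/3.\tag{A.5}
$$
Choose $g$ in the class with $g(z_k)=v_k$. By Assumption 3, $\mathcal F_1$ contains an affine function $h$ with $h(\cdot,m^\pm)=\pm c$, for some $c\in(0,1]$.

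Each observation carries a uniform label $k\in\{1,\dots,K\}$, which we reveal to the statistician. The outcome takes values $\pm1$, with mean $\mu_1$ if $T=1$ and mean zero if $T=0$.

*The class $\mathcal F_0$.* Given $k$, put $X=z_k$ and $P(T=0)=(2+\sigma_k)/4$. The mediator equals $m^\pm$ with probabilities $(1\pm v_k)/2$ under $T=0$, and with equal probabilities under $T=1$. Take $\mu_1=h$. Then $\mu_0=cg\in\mathcal F_0$, and
$$
\theta_0=\frac cK\sum_kv_k=-\frac{\varsigma c\gamma}3+O_p(\gamma K^{-1/2}).
$$

*The class $\mathcal F_1^\circ$.* Write $z_k=(x_k,m_k)$ and $\kappa=c/8$. Given $k$, put $X=x_k$ and let $T$ be a fair coin. Take $\mu_1=(h+g)/2$.

Under $T=1$, give $m_k$ probability $\kappa(2+\sigma_k)/2$ and split the rest equally between $m^\pm$. Under $T=0$, give $m_k$ probability $\kappa$ and give $m^\pm$ probabilities $(1-\kappa)/2\pm u_k$, where
$$
u_k=\frac{\kappa}{2c}\{\mathbb Ev_k-v_k-h(z_k)\}.
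$$
Then $\mu_0$ is the constant $\theta_0=-\varsigma\kappa\gamma/6$, which belongs to $\mathcal F_0$ for small $\gamma$.

In both cases the overlap is at least $1/5$ for small $\gamma$, so the laws belong to $\mathcal P$.

Condition on the labels, and let $n_k$ count the observations with label $k$. Under each mixture, the groups with different labels are independent. If $n_k\le1$, the law of the group does not depend on $\varsigma$, by (A.5) and the definition of $u_k$.

For fixed $\sigma_k$, the two laws of one observation have squared Hellinger distance at most $C\gamma^2$. By convexity and subadditivity, the squared Hellinger distance between the mixtures is at most
$$
C\gamma^2\,\mathbb E\sum_kn_k\mathbf 1\{n_k\ge2\}\le C\gamma^2N^2/K.
$$
Take $N=\lfloor c'\sqrt K/\gamma\rfloor$ with $c'$ small. The total variation distance is then at most $1/2$, while the values of $\theta_0$ concentrate at points a fixed multiple of $\gamma$ apart. Every estimator thus has maximal risk at least $c''\gamma^2$. Finally, $N\gamma^2\asymp\gamma\sqrt K\to\infty$. ∎

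### A.5. Proof of Lemma 4

For (3.2), the square of the supremum in (3.4) is
$$
\sup_\xi\sum_{i,l}\epsilon_i\epsilon_lK_\xi(z_i-z_l),\qquad K_\xi(u)=\int\cos\{\xi\cdot A(\alpha)u\}\,q(\alpha)\,d\alpha.
$$
The case $A\equiv0$ is immediate. Otherwise let $\mathbf f=(f_1,\dots,f_n)$ be a basis for the span of the entries of $A$. This span contains no nonzero constant, because the arrows are free and have separate parameters. For vectors $c_1,\dots,c_n$ depending on $\xi$,
$$
K_\xi(u)=\Phi(c_1\cdot u,\dots,c_n\cdot u),\qquad\Phi(y)=\int\cos\{y\cdot\mathbf f(\alpha)\}\,q(\alpha)\,d\alpha.
$$

The function $\Phi$ is Lipschitz. For each unit vector $y$, the phase $y\cdot\mathbf f$ is analytic and nonconstant, so at every point some derivative of positive order is nonzero.

The van der Corput estimate (Stein, 1993, Chapter VIII, Proposition 5) states that an oscillatory integral with smooth compactly supported amplitude is $O(\lambda^{-1/m})$ at frequency $\lambda$, provided a derivative of order $m\ge1$ of the phase is bounded away from zero. The bound is uniform over phases bounded in $C^{m+1}$. Compactness and a partition of unity therefore give $|\Phi(y)|\le C|y|^{-\kappa}$ for some $\kappa>0$.

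Clipping each $c_m\cdot u$ at $\pm(C/\varepsilon)^{1/\kappa}$ consequently changes $K_\xi$ by at most $2\varepsilon$. Clipped linear functions form a VC-subgraph class. Hence the covering numbers of $\{K_\xi\}$ in $L^2(Q)$ satisfy $\log\mathcal N(\varepsilon)\le C\log(C/\varepsilon)$, uniformly over probability measures $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Take $Q$ uniform on the $k^2$ differences $z_i-z_l$. The increments of the quadratic form are Rademacher chaoses, with subexponential norm at most $Ck\|K_\xi-K_{\xi'}\|_{L^2(Q)}$. Chaining (de la Peña and Giné, 1999, Section 5.1) bounds the expected supremum by
$$
k+Ck\int_0^2\log\{1+\mathcal N(\varepsilon)\}\,d\varepsilon\le Ck.
$$
This proves (3.4) for (3.2).

For (3.3), let $G(\omega)=\sum_l\epsilon_le^{i\omega\cdot z_l}$. On a unit cube,
$$
\sup|G|\le\sum_{m\in\{0,1\}^{d_j}}\int|\partial^mG|.
$$
Each derivative is a Rademacher sum with coefficients bounded by one. So the supremum has sub-Gaussian norm at most $C\sqrt k$. A union bound over the cubes $n+[0,1]^{d_j}$, at levels $x\sqrt{k\log(e+|n|)}$, has an integrable tail in $x$ and gives (3.4). ∎

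### A.6. Proofs of Theorem 4 and Theorem 5(1)

*Step 1: the weights.* We show by induction that, at every law satisfying Assumption 2,
$$
\mathbb P_N(\hat w_j-R_j)^2+\sqrt N\|\nu_j\|_{\mathcal F_j}+\big(\sqrt N\|\nu_j\|_{\mathcal S_j}-b_j\tau\big)_+=o_p(1).\tag{A.6}
$$
Fix $L\ge\Lambda\ge1$. Apply Lemma 3 with $s=L/\sqrt N$ and $\mathcal H=\mathcal S_j+\Lambda\mathcal F_j$.

The class $\mathcal F_j$ has sup-norm entropy at most $C/\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Thus $\mathcal H$ satisfies (3.4) with a constant depending on $\Lambda$, and its shattering dimension is $O(\gamma^{-2})$. By (2.2) and (A.2),
$$
\limsup_N\sqrt N\,\mathbb E\Gamma_N(s)\le C_\Lambda L^{-1/2}.\tag{A.7}
$$

We next bound $\Omega_N(s)$ by a quantity that does not grow with $\Lambda$ or $L$. Let $(\zeta,\psi)$ be $((V-R)/(Bb),c_s)$ or $(p-I,\psi_s)$, and condition on the $Z_i$. Cover $\Lambda\mathcal F_j$ to accuracy $N^{-2/3}$ by $\exp(C\Lambda N^{2/3})$ functions $g$.

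For each $g$, symmetrization, the contraction principle and (3.4) give
$$
\mathbb E\sup_{f\in\mathcal S_j}\mathbb P_N\zeta\,\psi(f+g)\le2\tau/\sqrt N.
$$
Changing one $\zeta_i$ changes this supremum by at most $2s/N$. By the bounded differences inequality, maximizing over the cover adds $O_p(sN^{-1/6})$. The covering error is at most $N^{-2/3}$. Therefore
$$
\sqrt N\,\Omega_N(s)\le4Bb\tau+o_p(1).
$$

Recall that $b_j=5Bb$. Given $\Lambda$ and $\varepsilon>0$, take $L$ large in (A.7). For large $N$, with probability at least $1-\varepsilon$, Lemma 3 gives $w\in W_j$ with
$$
\sqrt N\|\nu_{j,w}\|_{\mathcal S_j}+\Lambda\sqrt N\|\nu_{j,w}\|_{\mathcal F_j}+L\,\mathbb P_N|w-R|\le b_j\tau.
$$
At this $w$ the last term of (3.5) vanishes, and the objective is at most $\mathbb P_NR^2+C/\Lambda$, with $C$ independent of $\Lambda$ and $L$. Since $\Lambda$ and $\varepsilon$ are arbitrary, (A.4) holds for the objective (3.5). The argument following (A.4) then proves (A.6).

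Lemma 3 with $s=0$ and $\Lambda=1$ also gives, uniformly over laws,
$$
N\,\mathbb E\|\nu_j\|_{\mathcal S_j}^2\le C.\tag{A.8}
$$

*Step 2: averaging.* Condition on all parameters except the pair $(\alpha,\beta)$ in (3.6). The function $H_j$ is now fixed. The measure $\nu_j$ is independent of $(\alpha,\beta)$, because it is computed from $(T,Z_j)$ alone.

The arguments $A(\alpha)z+\beta$ lie in a fixed compact set. We may thus replace $H_j$ by $H=\chi H_j$ for a fixed smooth cutoff $\chi$, so that $\|H\|_2\le C$.

For any $G\in L^2$, Plancherel's identity gives
$$
\int\big[\nu\{G(A\,\cdot+\beta)\}\big]^2d\beta=\int|\tilde G(\xi)|^2\,|\tilde\nu(A^\top\xi)|^2\,d\xi.
$$
The density of $\beta$ is bounded. Integrating over $\alpha$ therefore gives
$$
\mathbb E_{\alpha,\beta}\big[\nu\{G(A(\alpha)\,\cdot+\beta)\}\big]^2\le C\|G\|_\ell^2\,\|\nu\|_{\mathcal S_j}^2.\tag{A.9}
$$
Here $\ell=1$ for (3.2). For (3.3), $\ell(x)=\log(e+x)$, and we have used that $A(\alpha)$ is bounded.

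Theorem 4(1) follows from (A.8), (A.9) with $G=H$, and Lemma 1.

For efficiency, mollify to write $H=G_1+G_2$, with $G_1$ smooth and compactly supported and $\|G_2\|_\ell\le\varepsilon$. The functions $G_1(A(\alpha)\cdot+\beta)$ lie in a fixed multiple of $\mathcal F_j$. By (A.6), they contribute $o_p(1)$ to $\sqrt N\nu_j(\mu_j)$. By (A.8) and (A.9), the contribution of $G_2$ has second moment at most $C\varepsilon^2$.

Hence $\sqrt N\nu_j(\mu_j)=o_p(1)$, and dominated convergence removes the conditioning. By (A.6), the first sum in Lemma 1 is $o_p(N^{-1/2})$ for every $a$. ∎

### A.7. Proof of Theorem 5(2)

*Construction.* Rescale $u$ and $\xi$ so that $|u|\le1/2$, and let $m_0$ be the center of the mediator cube. Take $X=0$, let $T$ be a fair coin, and put $M=m_0+Uu$. The variable $U$ is uniform on $[0,1]$ under $T=1$ and has density $1+h$ under $T=0$.

The outcome takes values $\pm1$. Its mean is zero under $T=0$, and is $g(\xi\cdot y)$ under $T=1$, where $y$ is the argument of $Q_2$. By hypothesis, $\xi\cdot y=U+\varphi$ with $\varphi=\xi\cdot(A_{21}m_0+\beta_2)$. The phase $\varphi$ is irrational almost surely. Set
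$$
h(x)=\sum_{k\ge1}\eta_k\cos(2\pi n_kx),\qquad g(x)=\sum_{k\ge1}\sigma_k\varepsilon_k\cos(2\pi n_kx),
$$
where $\eta_k=2^{-k-2}$ and $\varepsilon_k=4^k\rho_{N_k}$.

The $\sigma_k$ are fair signs, and $n_k$ is uniform on the integers in $(L_k,2L_k]$, where $L_k=\lfloor e^{N_k/2}\rfloor$. All these variables are independent. Choose $N_k$ increasing so quickly that the ranges are disjoint and
$$
\varepsilon_k^2\,\ell(e^{N_k})\le\eta_k^2,\qquad8\pi|\xi|L_k\le e^{N_k}.
$$
Then $|g|,|h|\le1/4$, and Assumption 2 holds.

For a cutoff $\chi$, the product of $\chi$ with a cosine of frequency $2\pi n_k\xi$ has squared $\ell$-norm at most
$$
\int|\tilde\chi(\omega)|^2\,\ell(|\omega|+2\pi n_k|\xi|)\,d\omega\le C_\chi\,\ell(e^{N_k}).
$$
Both $H_0$ and $H_1$ are series of such cosines, with amplitudes at most $\varepsilon_k$. They are therefore $\ell$-smooth. By orthogonality,
$$
\theta_a=\frac12\sum_k\sigma_k\eta_k\varepsilon_k\cos(2\pi n_k\varphi).\tag{A.10}
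$$

*The $k$th term is undetectable at sample size $N=N_k$.* Condition on $a$, on $\sigma_k$ and on all terms with other indices. Let $P_0$ be the law with the $k$th terms of $g$ and $h$ deleted, and write $g_0,h_0$ for the remaining series. When $n_k=n$, one observation has likelihood ratio $1+D_n$ with respect to $P_0$, where
$$
D_n=(1-T)\frac{\eta_k\cos(2\pi nU)}{1+h_0(U)}+T\,\frac{Y\sigma_k\varepsilon_k\cos\{2\pi n(U+\varphi)\}}{1+Yg_0(U+\varphi)}.
$$
Put $x_{nn'}=\mathbb E_0D_nD_{n'}$, so that $|x_{nn'}|\le1/8$. For fixed $n$, each treatment arm contributes to $x_{nn'}$ half the $n'$th cosine coefficient of a function bounded by one. Bessel's inequality gives $\sum_{n'}x_{nn'}^2\le1$.

Consider the uniform mixture of the $N$-sample laws over a set $E$ of frequencies. Its chi-squared divergence from $P_0^N$ is
$$
|E|^{-2}\sum_{n,n'\in E}\{(1+x_{nn'})^N-1\}\le Ne^{N/8}|E|^{-1/2}.\tag{A.11}
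$$

Let $E_\pm=\{n\in(L_k,2L_k]:\pm\cos(2\pi n\varphi)\ge1/2\}$. By Weyl's equidistribution theorem, $|E_\pm|/L_k\to1/3$. So (A.11) tends to zero for either set and either value of $\sigma_k$, uniformly in the other terms.

Given that $n_k$ lies in one of these sets, the two values of $\sigma_k$ are thus asymptotically indistinguishable. They give the $k$th term of (A.10) opposite signs, and its magnitude is at least $\eta_k\varepsilon_k/4=2^{k-4}\rho_{N_k}$. The estimator therefore errs by at least this amount with conditional probability at least $1/2-o(1)$.

Averaging over the mechanisms, and applying Fatou's lemma in $a$, we obtain
$$
\liminf_k\ \mathbb E_{g,h}\,\bar P\big(|\tilde\theta_{N_k}-\theta_a|\ge2^{k-4}\rho_{N_k}\big)\ge1/3.
$$
By the reverse Fatou lemma, there is a fixed pair $(g,h)$ for which the upper limit of these probabilities is at least $1/3$. ∎

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44**.

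Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *Proc. FOCS*.

Besserve, M., Shajarisales, N., Schölkopf, B. and Janzing, D. (2018). Group invariance principles for causal generative models. *Proc. AISTATS*. arXiv:1705.02212.

Chan, K. C. G., Imai, K., Yam, S. C. P. and Zhang, Z. (2016). Efficient nonparametric estimation of causal mediation effects. arXiv:1601.03501.

Chernozhukov, V., Newey, W. K., Singh, R. and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

de la Peña, V. H. and Giné, E. (1999). *Decoupling*. Springer.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**.

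Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statist. Sci.* **25**.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* **21**.

Kawato, K. (2025). Balancing weights for causal mediation analysis. arXiv:2512.09337.

Liu, C. and Ghassami, A. (2024). Bias-targeted nonparametric balancing for stable causal mediation analysis. arXiv:2404.00735.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Odaka, T. and Sakamaki, K. (2026). Energy balancing weights for mediation analysis. arXiv:2608.15497.

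Pearl, J. (2001). Direct and indirect effects. *Proc. UAI*.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* **29**.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* **3**.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16**.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. *Ann. Statist.* **40**.

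van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhou, X. (2022). Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators. *J. R. Stat. Soc. Ser. B* **84**.
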